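\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}_2}
\newcommand{\rank}{\operatorname{rank}}

\title{When is it rank two? A sharp threshold for the low-rank bias\\ of Weight Decay in ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when training a two-layer ReLU network with biases and Weight Decay (WD) forces its weight matrix to have rank at most two. The data are $N$ samples of a Gaussian mixture in $\R^n$ with means $\pm\zeta$, and the answer is governed by $D=|\zeta|^2+n/N$ and an explicit constant $C_*$. If $D/\ln N$ stays above $C_*$, then at every width and for all weights, the distance to rank two is at most a constant times the norm of the gradient. Critical points then represent at most four functions, one of which is the global optimum, and mini-batch Stochastic Gradient Descent (SGD) approaches rank two from every initialization. If $D/\ln N$ stays below $C_*$ and $n/N$ is comparable to $D$, there are local minima of any prescribed rank or more. For pure noise and equal decay coefficients the threshold is $n=10N\ln N$, for the logistic, squared hinge and square losses alike. Finally, when the signal is not negligible, critical points that use both output signs attain the optimal test error exponent on either side of the threshold.
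\end{abstract}

\section{Introduction}

Consider fitting a two-layer ReLU network
\[
f_\theta(x)=U\sigma(Vx+b),\qquad U\in\R^{1\times m},\quad V\in\R^{m\times n},\quad b\in\R^m,
\]
to samples $(x_i,y_i)\in\R^n\times\{\pm1\}$ by minimizing
\begin{equation}\label{eq:F}
F(\theta)=\frac1N\sum_{i=1}^N\ell\big(y_if_\theta(x_i)\big)+\frac{\mu_U}2|U|^2+\frac{\mu_V}2\|V\|_F^2+\frac{\mu_b}2|b|^2 .
\end{equation}
\citet{chen} proposed that sufficient training brings $V$ close to rank two, and that this accounts for good generalization. Their theorem interprets sufficient training to mean that the gradient of \emph{every} mini-batch is small. That is far more than an optimizer delivers. If all batch gradients of one size $B<N$ vanish, then so do all single-sample gradients. Every row of $V$ is then a multiple of every $x_i$, so $V=0$ once two inputs are linearly independent.

Training delivers a small \emph{full} gradient. We therefore ask when this alone forces rank two. The obstacle is that a ReLU neuron receives no signal from a sample on which it is inactive. Different neurons may ignore different samples, and each of the exponentially many choices could support a critical point. For Gaussian mixtures we find the exact point at which such critical points disappear. Our contributions are as follows.
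\begin{itemize}
\item \textbf{Rank two above a threshold.} Theorem \ref{thm:crit} classifies all critical points at all widths. Theorem \ref{thm:near} bounds the distance to rank two by the full gradient, with a constant that does not grow with the size of the problem. Corollary \ref{cor:sgd} applies this to SGD without a convergence assumption.
\item \textbf{High rank below it.} Theorem \ref{thm:below} constructs local minima of arbitrarily large rank, so the constant in the threshold is exact. It depends on the ratio $\mu_b/\mu_V$ and not on the strength of WD.
\item \textbf{Generalization does not depend on the exact rank.} Theorem \ref{thm:gen} gives the optimal error exponent on both sides of the threshold.
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\caption{Low-rank results for two-layer networks on a finite training set.}
\label{tab}
\begin{tabular}{p{2.5cm}|p{2.1cm}|p{3cm}|p{3.3cm}|p{2.7cm}}
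\hline
Paper&Network&Data&Weights covered&Result\\\hline
\citet{phuong}&ReLU, no bias&Orthogonally separable&Gradient flow from small initialization&Two directions\\\hline
\citet{frei}&Leaky ReLU, no bias&Nearly orthogonal&KKT points of the margin problem&Rank $\le2$\\\hline
\citet{kou}&ReLU, no bias&Nearly orthogonal&Gradient descent from small initialization&Bounded stable rank\\\hline
\citet{chen}&ReLU with bias&Any&All batch gradients small&Near rank $2$\\\hline
\textbf{This paper}&ReLU with bias&Gaussian mixture&Full gradient small&Near rank $2$, with a sharp threshold\\\hline
\end{tabular}
\end{table}

\subsection{Discussion of related works}

Table \ref{tab} lists the closest results. The rank-two theorem of \citet{frei} uses the positive slope of the leaky ReLU, which prevents a neuron from ignoring a sample. For Gaussian inputs it needs $n\gtrsim N^2\ln N$. For the ReLU itself, \citet{kou} bound the stable rank along one trajectory. Orthogonal separability \citep{phuong} needs a signal $|\zeta|^2\gtrsim\sqrt{n\ln N}$. Our condition is $|\zeta|^2+n/N\gtrsim\ln N$, and it covers both $n\gg N$ and $n\ll N$. These earlier works concern margin maximization, whereas we keep WD positive. For networks without biases, \citet{boursier} show that a benign regularized landscape requires exponential width on orthogonal data. With biases, our classification holds from width two on.

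For general data, \citet{galanti} and \citet{kuzborskij} bound approximate notions of rank, and \citet{timor} obtain small stable rank from depth. \citet{liang} show that mean-field noisy SGD selects finitely many directions, bounded in terms of the number of linear dichotomies of the inputs. \citet{mousavi} and \citet{tsikouras} obtain low rank for the population loss of Gaussian multi-index models.

The scale $N\ln N$ also governs the event that every sample is a support vector of a linear classifier \citep{hsu,ardeshir}. The threshold there is $n=2N\ln N$, which is the limit of ours for $\zeta=0$ as $\mu_b/\mu_V\to0$. Our proofs borrow two ideas: fixing activation patterns to obtain convex problems \citep{pilanci}, and leave-one-out analysis \citep{elkaroui}. The latter is applied only to an auxiliary convex problem. An exact identity then compares its solution with every critical point of $F$.

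\section{Low-rank bias of Weight Decay}
\subsection{Setup}

We treat the logistic loss $\ln(1+e^{-t})$ and the squared hinge loss $\frac12(1-t)_+^2$, which we call \emph{monotone}, and the square loss $\frac12(1-t)^2$. Let $\partial F(\theta)$ be the set of gradients that backpropagation returns when each occurrence of $\sigma'(0)$ is given any value in $[0,1]$. A point is \emph{critical} if $0\in\partial F(\theta)$. This includes all Clarke critical points and all local minima. The \emph{type} of $\theta$ is the set of signs of the nonzero entries of $U$. We write $\dist(V)$ for the Frobenius distance from $V$ to the matrices of rank at most two.

\begin{assumption}\label{as:data}
Half of the labels equal $+1$, and
\[
x_i=\frac{y_i\zeta+g_i}{\sqrt D},\qquad D=|\zeta|^2+\frac nN,
\]
with independent $g_i\sim\mathcal N(0,I_n)$. As $N\to\infty$, we have $D\to\infty$ and $n/(ND)\to\rho\in[0,1]$.
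\end{assumption}

The normalization makes the top eigenvalue of $N^{-1}\sum_ix_ix_i^\top$ tend to one. The case $\zeta=0$ is allowed and gives $\rho=1$. Set
\[
\lambda=\sqrt{\mu_U\mu_V},\qquad \kappa=\mu_b/\mu_V,\qquad p=1+\rho\kappa,\qquad A=\sqrt{1+\kappa/p}.
\]

\begin{assumption}\label{as:wd}
The coefficients $\mu_U,\mu_V,\mu_b>0$ are fixed, $(1-\rho)\kappa\le1$, and $\lambda A<|\ell'(0)|$.
\end{assumption}

This holds whenever $\mu_b\le\mu_V$ and $\mu_U\mu_V<1/8$, however small the coefficients are. Both assumptions are in force throughout. The threshold constant is
\begin{equation}\label{eq:C}
C_*=\frac{2(p^2+\rho\kappa^2)}{\big(1+(1-\rho)p\big)^2}.
\end{equation}
``With high probability'' means with probability tending to one over the training set. Each statement holds for all widths simultaneously. Proofs are in the appendix.

\subsection{Rank two above the threshold}
\subsubsection{Critical points}

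\begin{theorem}\label{thm:crit}
Let $\ell$ be monotone and $\liminf D/\ln N>C_*$. With high probability the following hold.
\begin{enumerate}
\item At every critical point, the nonzero neurons $(v_j,b_j)$ with the same output sign are positive multiples of one another. In particular $\rank V\le2$.
\item Critical points of the same type represent the same function.
\item For $m\ge2$, the critical points of type $\{+,-\}$ are exactly the global minimizers.
\end{enumerate}
\end{theorem}

For $\rho=0$ the condition reads $|\zeta|^2>\frac12\ln N$. It allows polynomially many training points on the wrong side of the optimal decision boundary. For $\zeta=0$ it reads
\[
n>2\big((1+\kappa)^2+\kappa^2\big)N\ln N .
\]

\subsubsection{Points with a small gradient}

\begin{theorem}\label{thm:near}
Under the hypotheses of Theorem \ref{thm:crit}, there is a constant $C$, independent of $N$ and $m$, such that with high probability
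\[
\dist(V)\le C|\xi|\qquad\text{for all $\theta$ and all }\xi\in\partial F(\theta).
\]
\end{theorem}

\subsection{High rank below the threshold}

\begin{theorem}\label{thm:below}
Let $\ell$ be monotone, $\rho>0$ and $\limsup D/\ln N<C_*$. Fix any $k$. With high probability, for every $m\ge k+2$, the objective has a local minimizer of type $\{+,-\}$ with $\rank V\ge k$ and $F(\theta)\le\min F+o(1)$.
\end{theorem}

The mechanism is as follows. Remove from a neuron the contribution of one sample whose label matches its output sign, and look at the remaining preactivation on that sample. It consists of a positive constant, supplied by the bias and the class mean, plus noise of order $D^{-1/2}$. Above the threshold the constant wins on every sample, so no sample can be ignored. Below it, some samples can be either used or ignored, and neurons specialize on them. For $\zeta=0$ the constant comes from the bias alone. Accordingly $C_*\to\infty$ when the bias is suppressed by letting $\kappa\to\infty$.

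With the square loss a prediction can overshoot its label, which introduces a second constant,
\[
C_{\rm sq}=\frac{2(p^2+\rho\kappa^2)}{\big(2p/(1-\lambda A)-1-(1-\rho)p\big)^2}.
\]

\begin{theorem}\label{thm:square}
For the square loss, Theorems \ref{thm:crit} and \ref{thm:near} hold with $\max(C_*,C_{\rm sq})$ in place of $C_*$. Suppose that $\rho>0$ and $C_{\rm sq}<C_*$, as is always the case for $\rho=1$. Then there is $C'<C_*$ such that the conclusion of Theorem \ref{thm:below} holds whenever $D/\ln N$ has a limit in $(C',C_*)$.
\end{theorem}

\subsection{Training dynamics}

\begin{corollary}\label{cor:sgd}
Fix a training set on which the conclusions of Theorems \ref{thm:crit} and \ref{thm:near} hold, and any initialization $\theta_0$.
\begin{enumerate}
\item Every gradient flow $\dot\theta\in-\partial F(\theta)$ satisfies $\int_0^\infty\dist(V_t)^2\,dt\le C^2F(\theta_0)$.
\item Run SGD with independent uniform batches of any size. Let $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, with $\sup_t\eta_t$ small enough in terms of the data, the decay coefficients and $|\theta_0|$. Then almost surely $\dist(V_t)\to0$, and $f_{\theta_t}$ converges to one of at most four functions.
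\end{enumerate}
The second part also allows the positive sample-dependent decay of \citet{chen}, with $\mu_V$ its average over the training set.
\end{corollary}

\section{Generalization error analysis}

The rank-based bound of \citet{chen} has order $\sqrt{(m+n)/N}$ up to logarithms, so it gives no information when $n>N$. Our description of the critical points lets us bound the test error directly. The next result makes no assumption on $D/\ln N$.

\begin{theorem}\label{thm:gen}
For each of the three losses, with high probability every critical point has $\dist(V)=o(1)$. If $\rho<1$, then with high probability every critical point of type $\{+,-\}$ satisfies, for a fresh sample $(x,y)$,
\[
\mathbb P\big(yf_\theta(x)\le0\big)\le\exp\Big(-(1-o(1))\frac{|\zeta|^4}{2(|\zeta|^2+n/N)}\Big).
\]
\end{theorem}

This is the exponent of the rule $\operatorname{sign}(x\cdot\sum_iy_ix_i)$, which is the Bayes rule when the direction of $\zeta$ is uniformly random. So the high-rank minima of Theorem \ref{thm:below} generalize optimally when $\rho<1$. Conversely, for $\zeta=0$ above the threshold, the rank-two optimum classifies all but $o(N)$ training points correctly (Lemma \ref{lem:coarse}) and cannot beat chance on new ones.

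\section{Discussion}

In this model, a small gradient forces rank two above an explicit threshold, and for $\rho>0$ and a monotone loss it fails to do so below. The threshold separates exact from approximate low rank, and the approximate alignment of the neurons already suffices for generalization.

Several questions remain. We have no converse for $\rho=0$, and for the square loss the converse covers only an interval below $C_*$. We do not determine which of the four functions SGD selects, or the rank of global minimizers below the threshold. The limit $\lambda\to0$ at fixed $N$ is not covered, nor are deeper networks.

\appendix
\section{Appendix: proofs}

We work on events of probability tending to one on which the stated estimates hold with deterministic rates. Deterministic claims are proved for an arbitrary sequence of training sets in these events and an arbitrary sequence of networks, so they hold uniformly. The constants $c,C>0$ do not depend on $N$ or $m$.

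All three losses are convex and nonnegative, $\ell'$ is $1$-Lipschitz, and $\ell'^2\le2\ell$. Also $\ell''$ is positive and continuous wherever $\ell'<0$.

\subsection{The Gram matrix}

On $\R^N$ we use $\ip uv=N^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. Products and functions of vectors are entrywise, and $\one_e$ is the indicator of the class $e\in\{\pm1\}$. Put $z_i=(x_i,\kappa^{-1/2})$ and
\[
(Zw)_i=z_i\cdot w,\qquad Z^*\beta=\frac1N\sum_i\beta_iz_i,\qquad G=ZZ^* .
\]
We write $w^x$ for the first $n$ coordinates of $w\in\R^{n+1}$. Split $Z=Z_0+\Xi$, where $\Xi$ has rows $(g_i/\sqrt D,0)$. Every vector $Z_0w$ is constant on each class. Let
\[
L\beta=(1-\rho)\ip y\beta\,y+\kappa^{-1}\ip\one\beta\,\one .
\]

\begin{lemma}\label{lem:gram}
With high probability, $G=\rho I+L+o(1)$ and $Z_0Z^*=L+o(1)$ in operator norm. Moreover, for every $\beta$, with $w=Z^*\beta$,
\begin{equation}\label{eq:split}
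Zw-\rho\beta=u+\tilde u,\qquad \|u\|_\infty\le C|w|,\qquad\|\tilde u\|\le o(1)|w| .
\end{equation}
In particular $\|Zw-\rho\beta\|_\infty\le o(\sqrt N)|w|$.
\end{lemma}

\begin{proof}
With high probability the matrix $(g_i\cdot g_j)$ is within $C(\sqrt{nN}+N)$ of $nI$ in operator norm \citep[Theorem 4.6.1]{vershynin}. Hence $\Xi\Xi^*=\rho I+o(1)$. Also $Z_0Z_0^*=L+o(1)$, and $\|Z_0\Xi^*\|=\|(g_i\cdot\zeta)_i\|/D=O(D^{-1/2})$. This proves the first claim.

If $\rho>0$, then $|w|^2=\ip\beta{G\beta}\ge\rho\|\beta\|^2/2$, and we take $u=L\beta$. If $\rho=0$, then $\|\Xi\|=o(1)$, and we take $u=Z_0w$. Finally, $\|\tilde u\|_\infty\le\sqrt N\|\tilde u\|$.
\end{proof}

We now define the limiting neurons. Let $b_0=(p(p+\kappa))^{-1/2}$, so that $A=(p+\kappa)b_0$, and put
\begin{gather*}
A'=(p-\kappa)b_0\in[0,A],\qquad H=2pb_0,\qquad \nu^2=1-\kappa b_0^2=(p^2+\rho\kappa^2)b_0^2,\\
Q=(1+(1-\rho)p)b_0,\qquad Q'=(1-(1-\rho)p)b_0 .
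\end{gather*}
Let $\beta^0_e=A\one_e-A'\one_{-e}$ and $w^0_e=Z^*\beta^0_e$. Direct substitution gives
\[
L\beta^0_e=Q\one_e+Q'\one_{-e},\qquad Q+\rho A=H,\qquad Q'=\rho A',\qquad AH=2 .
\]
The last coordinate of $w^0_e$ is $\sqrt\kappa\,b_0$. So Lemma \ref{lem:gram} yields
\begin{equation}\label{eq:ideal}
Zw^0_e=H\one_e+o(1),\quad Z_0w^0_e=Q\one_e+Q'\one_{-e}+o(1),\quad |w^0_e|\to1,\quad |(w^0_e)^x|\to\nu .
\end{equation}
By Assumption \ref{as:wd} there is a unique $a_0>0$ with $-\ell'(a_0H)=\lambda A$. Strict convexity on $[0,a_0H]$ gives
\[
\gamma:=\tfrac12\big(\ell(0)-\ell(a_0H)\big)-\lambda a_0>0 .
\]
In this notation $C_*=2\nu^2/Q^2$, and for the square loss $C_{\rm sq}=2\nu^2/(a_0^{-1}-Q)^2$.

\subsection{Configurations}

For a neuron with output sign $e$, samples of class $e$ are its \emph{own} samples and the rest are \emph{foreign}. One definition covers all the optimality conditions that we need.

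\begin{definition}
A \emph{configuration} consists of a set $I$ of $O(1)$ omitted samples and finitely many neurons. Neuron $j$ has a sign $e_j$, a mass $a_j>0$, a unit vector $w_j$ and gates $s_j\in[0,1]^N$. With $h_j=Zw_j$ and $\psi_j=e_jys_jh_j$, we require
\[
M=\sum_ja_j\psi_j+r_0,\qquad \alpha=-\frac{\ell'(M)}\lambda\one_{I^c},\qquad \beta_j=e_jy\alpha s_j,\qquad w_j=Z^*\beta_j+r_j,
\]
where $\|r_0\|+\max_j|r_j|=o(1)$. We also require $s_{ji}\in\partial\sigma(h_{ji})$ on foreign samples. The configuration is \emph{faithful} if this inclusion holds on own samples too, and \emph{exact} if all residuals $r_0,r_j$ vanish. Its type is the set of its signs.
\end{definition}

We write $q_j=h_j-\rho\beta_j$, which is the preactivation without the sample's own contribution. Let $T_j$ be the set of own samples with $s_{ji}<1$, and let $a_{(e)}$ be the total mass of sign $e$.

We have $\ip\alpha{\psi_j}=\ip{\beta_j}{h_j}=1-r_j\cdot w_j$. Convexity gives $-\ell'(t)t\le\ell(0)-\ell(t)$, so $\lambda\ip\alpha M+\lambda^2\|\alpha\|^2/2\le\ell(0)$. Together these imply
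\begin{equation}\label{eq:bdd}
\sum_ja_j=O(1),\qquad\|\alpha\|=O(1),\qquad\ip\alpha M=\sum_ja_j+o(1).
\end{equation}

\paragraph{Configurations from networks.}
Put $\hat w_j=(v_j,\sqrt\kappa\,b_j)$, $M=(y_if_\theta(x_i))_i$ and $\alpha=-\ell'(M)/\lambda$. In the variables $(\hat w_j,u_j)$, the block $\xi_j$ of a gradient $\xi\in\partial F$ has the components
\begin{equation}\label{eq:grad}
\mu_V\hat w_j-\lambda u_jZ^*(y\alpha s_j),\qquad \mu_Uu_j-\lambda\ip{y\alpha}{\sigma(Z\hat w_j)} .
\end{equation}
Pairing them with $\hat w_j$ and $-u_j$ gives $\mu_V|\hat w_j|^2-\mu_Uu_j^2$. Let $\theta_j\neq0$ be the parameters of neuron $j$, and suppose that $|\xi_j|/|\theta_j|$ is small. Then $\mu_V|\hat w_j|/(\lambda|u_j|)=1+O(|\xi_j|/|\theta_j|)$. Define $e_j=\operatorname{sign}u_j$, $a_j=|u_j||\hat w_j|$ and $w_j=\hat w_j/|\hat w_j|$. Then \eqref{eq:grad} gives
\begin{equation}\label{eq:res}
a_j\asymp|\theta_j|^2,\qquad |r_j|\le C|\xi_j|/|\theta_j| .
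\end{equation}
In particular, the nonzero neurons of a critical point form an exact faithful configuration.

\paragraph{Configurations from auxiliary problems.}
For given signs and a monotone loss, define
\[
\Phi_I(W)=\frac1N\sum_{i\notin I}\ell\Big(\sum_je_jy_i\,\sigma(z_i\cdot W_j)\Big)+\lambda\sum_j|W_j| .
\]
With $W_j=|u_j|\hat w_j$ we have $F\ge\Phi_\emptyset$, with equality when $\mu_V|\hat w_j|^2=\mu_Uu_j^2$ for all $j$.

Given gates $s_{ji}\in\{0,1\}$ on own samples, let $\Psi_I$ be obtained from $\Phi_I$ by replacing each own term $\sigma(z_i\cdot W_j)$ with $s_{ji}\,z_i\cdot W_j$. The argument of $\ell$ becomes concave, so $\Psi_I$ is convex. Both objectives are coercive. By the first-order conditions, the nonzero vectors $W_j=a_jw_j$ of a minimizer of either one form an exact configuration. For $\Phi_I$ it is faithful.

\subsection{Comparing two configurations}

\begin{lemma}\label{lem:cmp}
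Take a configuration, and an exact primed configuration of the same type with one neuron per sign. In the terms for neuron $j$, primes refer to the neuron of sign $e_j$. Put
\[
d_j=|w_j-w'|,\qquad R_j=\ip{\alpha'}{e_jy(s_j-s')h_j},\qquad R_j'=\ip\alpha{e_jy(s'-s_j)h'} .
\]
For any weights $\pi_j\ge0$ with $\sum_{e_j=e}\pi_j=a'_e$,
\begin{equation}\label{eq:cmp}
\ip{\alpha-\alpha'}{M-M'-r_0}=\sum_ja_j\Big(\frac{d_j^2}2-R_j-r_j\cdot w_j\Big)+\sum_j\pi_j\Big(\frac{d_j^2}2-R'_j+r_j\cdot w'\Big).
\end{equation}
A foreign sample contributes at most zero to $R_j$ if $\alpha'_i\ge0$, and at most zero to $R'_j$ if $\alpha_i\ge0$. Furthermore,
\begin{equation}\label{eq:mono}
(\alpha_i-\alpha_i')(M_i-M_i')\le
\begin{cases}
-\lambda(\alpha_i-\alpha'_i)^2,& i\notin I\cup I',\\
\ell(M_i')/\lambda-\lambda\alpha_i^2/2,& i\in I'\setminus I .
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Since $w_j\cdot w'=1-d_j^2/2$, the definitions give
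\begin{align*}
\ip\alpha{\psi_j}&=1-r_j\cdot w_j,&\ip{\alpha'}{\psi_j}&=1-d_j^2/2+R_j,\\
\ip{\alpha'}{\psi'}&=1,&\ip\alpha{\psi'}&=1-d_j^2/2-r_j\cdot w'+R'_j .
\end{align*}
Weight the difference in the first row by $a_j$ and the difference in the second by $\pi_j$. Summing gives \eqref{eq:cmp}.

On a foreign sample, $e_jy_i=-1$ and $s_{ji}h_{ji}=\sigma(h_{ji})\ge s'_ih_{ji}$. The same holds with the two roles exchanged, which gives the sign claims. The first case of \eqref{eq:mono} holds because $\ell'$ is nondecreasing and $1$-Lipschitz. The second follows from $\lambda\alpha_i(M_i-M_i')\le\ell(M_i')-\ell(M_i)$ and $\ell'^2\le2\ell$.
\end{proof}

\begin{lemma}\label{lem:coarse}
Consider a configuration of type $S$, with $I=\emptyset$ if $\ell$ is the square loss.
\begin{enumerate}
\item[(a)] If it is faithful, then $\max_j|T_j|=o(N)$.
\item[(b)] If $\max_j|T_j|=o(N)$, then uniformly in $j$ and for $e\in S$,
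\[
w_j=w^0_{e_j}+o(1),\qquad \psi_j=H\one_{e_j}+o(1),\qquad a_{(e)}=a_0+o(1).
\]
Its objective value $\ip{\ell(M)}{\one_{I^c}}+\lambda\sum_ja_j$ equals $\ell(0)-|S|\gamma+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:gram} and \eqref{eq:bdd}, $\|q_j-L\beta_j\|=o(1)$. The vector $L\beta_j$ is bounded and constant on each class.

We first show that the negative part of $\alpha$ satisfies $\|\alpha_-\|=o(1)$. Only the square loss needs an argument. Let $\phi=\sum_ja_je_jy\,\sigma(q_j)+r_0$, which is within $o(1)$ of a vector $\phi^0$ that is constant on each class. Since $h_j-q_j=\rho e_jy\alpha s_j$, each entry of $M-\phi$ is zero or has the sign of the same entry of $\alpha$. From $1-\phi=\lambda\alpha+(M-\phi)$ we get
\[
\lambda\alpha_+\le(1-\phi)_+,\qquad\lambda\alpha_-\le(\phi-1)_+ .
\]
It thus suffices to show $\phi^0\le1$. Suppose that $\phi^0>1$ on class $e$. Then $\|\alpha_+\one_e\|=o(1)$, and some neuron $j$ has sign $e$. Now $\ip\alpha{\psi_j}=1+o(1)$ forces $\|\alpha_-\one_{-e}\|\ge c$. Hence $\phi^0>1$ on the other class too, and $\|\alpha_+\|=o(1)$. This gives $\ip\alpha M=\ip\alpha\one-\lambda\|\alpha\|^2\le-\lambda c^2+o(1)$, contrary to \eqref{eq:bdd}.

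On foreign samples $\sigma(h_j)\le|q_j|+\alpha_-$. Therefore $M\ge-\sum_ja_j(|q_j|+\alpha_-)-|r_0|$. It follows that $\alpha$ is at most a constant plus a vector of norm $o(1)$.

Fix a neuron of sign $e$ and drop its index. Put $P=\ip\beta{\one_e}$ and $P'=-\ip\beta{\one_{-e}}\ge-o(1)$. We have
\begin{equation}\label{eq:foreign}
\ip{\beta\one_{-e}}h=-\ip{\alpha\one_{-e}}{\sigma(h)}\le o(1).
\end{equation}
Since $\ip\beta h=1+o(1)$, this implies $\|\beta\one_e\|\ge c$. The upper bound on $\alpha$ gives $\|\beta\one_e\|^2\le CP+o(1)$, and so $P\ge c$.

The values of $L\beta$ on own and foreign samples are
\[
t=(P-P')/\kappa+(1-\rho)(P+P'),\qquad t'=t-2(1-\rho)(P+P').
\]
If $P'\le P/2$, then $t\ge P/(2\kappa)$. Otherwise we use \eqref{eq:foreign}, which reads $\rho\|\beta\one_{-e}\|^2-t'P'\le o(1)$. As $\|\beta\one_{-e}\|\ge P'\ge c$, it gives $t'\ge\rho P'-o(1)$, and hence $t\ge P'-o(1)$. In both cases $t\ge c$.

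On $T_j$ faithfulness gives $h\le0$, so $q\le\alpha_-$ there. Chebyshev's inequality now yields $|T_j|=o(N)$.

(b) Apply the computation of Lemma \ref{lem:cmp} to the primed objects
\[
w'_e=w^0_e,\quad a'_e=a_0,\quad h'_e=\psi'_e=H\one_e,\quad M'=a_0H\sum_{e\in S}\one_e,\quad\alpha'=-\ell'(M')/\lambda\ge A .
\]
Use gates $1$ on own samples and $A'/\alpha'_i$ on foreign ones, so that $\beta'_e=\beta_e^0$. By \eqref{eq:ideal}, the four formulas in that proof hold up to $o(1)$, and hence so does \eqref{eq:cmp}.

Foreign samples contribute at most zero to $R_j$ and exactly zero to $R_j'$. Own samples contribute only on $T_j$, and their total is $o(1)$ by Cauchy--Schwarz. Omitted samples contribute $o(1)$ to the left side. Concentrate $\pi$ on a neuron with the largest $d_j$ in each sign. Then \eqref{eq:mono} gives $\max_jd_j=o(1)$ and $\|\alpha-\alpha'\|=o(1)$.

It follows that $\psi_j=H\one_{e_j}+o(1)$ and $M=\sum_{e\in S}a_{(e)}H\one_e+o(1)$. Thus $-\ell'(a_{(e)}H)=\lambda A+o(1)$, which gives $a_{(e)}=a_0+o(1)$. The objective value follows.
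\end{proof}

\begin{lemma}\label{lem:mass}
In Lemma \ref{lem:cmp}, suppose that both configurations satisfy the hypothesis of Lemma \ref{lem:coarse}(b). Suppose also that both are faithful, or that their gates on own samples agree outside $I\cup I'$. Then
\[
\max_e|a_{(e)}-a_e'|\le C\Big(\|\alpha-\alpha'\|+\|r_0\|+\sum_ja_jd_j\Big).
\]
\end{lemma}

\begin{proof}
Fix an interval around $a_0H$ on which $\ell''\ge c$. Let $\Gamma$ consist of the samples outside $I\cup I'$ for which $M_i$ and $M'_i$ both lie in this interval. It misses only $o(N)$ samples of the classes in the common type. On $\Gamma$ we have $|M-M'|\le C|\alpha-\alpha'|$, and $\|(\psi_j-\psi')\one_\Gamma\|\le Cd_j$. Now restrict the identity
\[
M-M'=\sum_e(a_{(e)}-a_e')\psi'_e+\sum_ja_j(\psi_j-\psi')+r_0
\]
to $\Gamma$, and use $\psi'_e\one_\Gamma=H\one_e+o(1)$.
\end{proof}

\subsection{Proofs above the threshold}

Let $\ell$ be monotone. For a nonempty type $S$, the \emph{reference solution} $(S,I)$ is the minimizer of $\Psi_I$ of least norm, with one neuron for each sign in $S$ and all own gates equal to $1$. The test point $W_e=a_0w_e^0$ has value $\ell(0)-|S|\gamma+o(1)$. By Lemma \ref{lem:coarse}(b), no neuron of the reference solution can then vanish. Stars refer to the reference solution $(S,\emptyset)$.

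\begin{lemma}\label{lem:loo}
Suppose that $\liminf D/\ln N>0$. With high probability, for all $S$ and $e\in S$, we have $\|h^*_e\|_\infty+\|\alpha^*\|_\infty=O(1)$ and
\[
|q^*_{ei}-Q|\le\nu\sqrt{2\ln N/D}+o(1)\qquad\text{for all $i$ of class $e$}.
\]
\end{lemma}

\begin{proof}
Let primes refer to the reference solution $(S,\{i\})$, whose directions are independent of $g_i$. A standard Gaussian exceeds $\sqrt{2\ln N}$ in absolute value with probability $o(1/N)$. So with high probability $|g_i\cdot(w'_e)^x|\le|(w'_e)^x|\sqrt{2\ln N}$ for all $i$, $S$ and $e$. We have
\[
h'_{ei}=(Z_0w'_e)_i+g_i\cdot(w'_e)^x/\sqrt D .
\]
By Lemma \ref{lem:coarse}(b) and \eqref{eq:ideal}, this is $O(1)$, and for $y_i=e$ it is within $\nu\sqrt{2\ln N/D}+o(1)$ of $Q$. In particular $M'_i=O(1)$.

Compare $(S,\emptyset)$ with $(S,\{i\})$. The own gates agree, so $R_j,R'_j\le0$. Then \eqref{eq:cmp} and \eqref{eq:mono} give
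\[
c\,|w_e^*-w'_e|^2\le\big(C-\lambda(\alpha^*_i)^2/2\big)/N .
\]
Hence $\alpha_i^*=O(1)$ and $|w^*_e-w'_e|=O(N^{-1/2})$. Lemma \ref{lem:gram}, applied to $\beta_e^*-\beta_e'$, gives $\|q_e^*-q'_e\|_\infty=o(1)$. Finally $q'_{ei}=h'_{ei}$ because $\beta'_{ei}=0$, and $|h^*_{ei}|\le|q^*_{ei}|+\alpha_i^*$.
\end{proof}

\begin{lemma}\label{lem:fine}
Assume the hypotheses of Theorem \ref{thm:crit}. Take a faithful configuration of nonempty type $S$ with $I=\emptyset$, and compare it with the reference solution $(S,\emptyset)$. Put
\[
\varepsilon^2=\|r_0\|^2+\sum_ja_j|r_j|^2,\qquad X^2=\|\alpha-\alpha^*\|^2+\sum_ja_jd_j^2 .
\]
Then $X+\max_e|a_{(e)}-a_e^*|\le C\varepsilon$ for large $N$.
\end{lemma}

\begin{proof}
Since $C_*=2\nu^2/Q^2$, Lemma \ref{lem:loo} gives $h^*_e\ge q^*_e\ge c$ on own samples. In particular the reference solution is faithful. On $T_j$, in contrast, $q_j\le h_j\le0$.

By Lemma \ref{lem:coarse}, $\max_jd_j=o(1)$. Applying \eqref{eq:split} to $\beta_j-\beta^*$ gives
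\begin{equation}\label{eq:dq}
q_j-q^*=u_j+\tilde u_j,\qquad\|u_j\|_\infty=o(1),\qquad\|\tilde u_j\|\le o(1)d_j+C|r_j| .
\end{equation}
So $|\tilde u_j|\ge c/2$ on $T_j$. With $\tau_j=|T_j|/N$, Chebyshev's inequality yields
\begin{equation}\label{eq:tau}
\tau:=\sum_ja_j\tau_j\le o(1)X^2+C\varepsilon^2 .
\end{equation}
Only samples in $T_j$ can contribute positively to $R_j$ and $R_j'$. Since $h^*$ and $\alpha^*$ are bounded,
\[
R_j\le C(\tau_j+\sqrt{\tau_j}\,d_j),\qquad R'_j\le C(\tau_j+\sqrt{\tau_j}\,\|\alpha-\alpha^*\|).
\]
Lemma \ref{lem:mass} gives $|a_{(e)}-a^*_e|\le C(X+\varepsilon)$.

Choose $\pi_j=a_ja^*_{e_j}/a_{(e_j)}$ in \eqref{eq:cmp}. The terms containing $r_j$ add up, in absolute value, to at most
\[
\sum_ja_j|r_j|\big(d_j+C|a_{(e_j)}-a^*_{e_j}|\big)\le C\varepsilon(X+\varepsilon).
\]
The term containing $r_0$ is at most $\varepsilon X$. With \eqref{eq:mono} we conclude that
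\[
cX^2\le C(\tau+\sqrt\t\,X)+C\varepsilon(X+\varepsilon)\le o(1)X^2+C\varepsilon(X+\varepsilon).
\]
Hence $X\le C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
A critical point of empty type is zero. For any other, Lemma \ref{lem:fine} applies with $\varepsilon=0$. Thus $w_j=w^*_{e_j}$ and $a_{(e)}=a_e^*$, which proves parts 1 and 2. It also shows that $F$ depends only on the type.

Since $F$ is coercive, it has a global minimizer, which is critical. For $m\ge2$ the test point $W_\pm=a_0w^0_\pm$ gives $\min F\le\ell(0)-2\gamma+o(1)$. By Lemma \ref{lem:coarse}, every global minimizer therefore has type $\{+,-\}$. This proves part 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:near}]
Let $\mu$ be the smallest decay coefficient. The network is $2$-homogeneous in $\theta$, so
\[
\theta\cdot\xi\ge\mu|\theta|^2+2\ip{\ell'(M)}M\ge\mu|\theta|^2-2\ell(0).
\]
Hence $\dist(V)\le|\theta|\le C(1+|\xi|)$.

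If the theorem fails, then along a subsequence there are $\theta$, $\xi$ and $\omega\to0$ with $\dist(V)>|\xi|/\omega^2$. The preceding bound gives $|\xi|=O(\omega^2)$, so $\delta:=|\xi|/\omega\to0$.

Keep the nonzero neurons with $|\xi_j|\le\omega|\theta_j|$. The others have total squared norm at most $\delta^2$. They contribute to $M$ a vector $r_0$ of norm $O(\delta^2)$. By \eqref{eq:res}, the kept neurons form a faithful configuration with $\varepsilon=O(\delta)$.

Replace each kept row $v_j$ by $|\hat w_j|(w^*_{e_j})^x$ and every other row by zero. The resulting matrix has rank at most two. By Lemma \ref{lem:fine},
\[
\dist(V)^2\le C\sum_ja_jd_j^2+\delta^2=O(\delta^2).
\]
This contradicts $\dist(V)>\delta/\omega$.
\end{proof}

\subsection{Proof below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Put $K=k+1$. We find $K$ positive samples that a neuron may either use or ignore, and give each of them to a different neuron. Since $\rho>0$, the operator $G$ is invertible and $G^{-1}\preceq(1/\rho+o(1))I$. Write $\delta_i$ for the indicator of sample $i$.

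\medskip\noindent\emph{Step 1: choosing the samples.}
Choose $0<\eta<\rho A/2$ and $c_1>(Q+\eta)^2/(2\nu^2)$ with $c_1\limsup D/\ln N<1$. Fix a set $J$ of $\lceil e^{c_1D}\rceil=o(N)$ positive samples. The vector $\tilde v=(Z^*(\beta^0_+\one_{J^c}))^x$ equals $(w^0_+)^x+o(1)$ and is independent of the samples in $J$.

Given $\tilde v$, the variables $g_i\cdot\tilde v/\sqrt D$ for $i\in J$ are independent Gaussians of variance $(\nu^2+o(1))/D$. Each lies within $1/D$ of $-Q-\eta$ with probability
\[
\exp\big(-(1+o(1))(Q+\eta)^2D/(2\nu^2)\big).
\]
So with high probability at least $K$ of them do. Let $I=\{i_1,\dots,i_K\}$ be the first $K$.

Let primes refer to a global minimizer of $\Phi_I$ with one neuron per sign, selected measurably from the samples outside $I$. The test point $W_\pm=a_0w^0_\pm$ and Lemma \ref{lem:coarse} show that both neurons are nonzero and that $w'_e=w_e^0+o(1)$.

Condition on $I$, on the samples outside $I$, and on $g_i\cdot\tilde v$ for $i\in I$. The components of $g_{i_1},\dots,g_{i_K}$ orthogonal to $\tilde v$ are still standard Gaussian. With high probability they contribute $o(1)$ to $h'_{ei}$. By \eqref{eq:ideal}, there is thus a bounded number $\chi$ such that
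\begin{equation}\label{eq:special}
h'_{+,i}=-\eta+o(1),\qquad h'_{-,i}=\chi+o(1)\qquad\text{for all }i\in I .
\end{equation}

\medskip\noindent\emph{Step 2: a gap around the kink.}
We claim that
\begin{equation}\label{eq:gap}
|h'_{ei}|\ge c\qquad\text{for all $i\notin I$ of class $e$}.
\end{equation}
The vector $u=Z^*G^{-1}\delta_i$ satisfies $Zu=\delta_i$ and $|u|^2\le C/N$. Replace $w'_e$ by $w'_e\pm tu$, and add the two changes in $\Phi_I$. The norm terms contribute at most $Ct^2/N$. The loss changes only at sample $i$, and
\[
\sigma(h+t)+\sigma(h-t)-2\sigma(h)=(t-|h|)_+ .
\]
Minimality therefore gives $\lambda a'_e\alpha'_i(t-|h'_{ei}|)_+\le Ct^2$ for all $t>0$. Hence $\alpha'_i\le C|h'_{ei}|$. On the other hand $M'_i\le a'_e|h'_{ei}|$, so $\lambda\alpha'_i\ge|\ell'(0)|-a'_e|h'_{ei}|$. These two bounds prove \eqref{eq:gap}.

\medskip\noindent\emph{Step 3: a convex problem.}
Minimize $\Psi_\emptyset$ with $K$ positive neurons and one negative neuron. On own samples outside $I$, use the gates $s'$ of the primed neuron of the same sign. On $I$, let positive neuron $j$ have gate $1$ at $i_j$ and gate $0$ elsewhere.

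The primed solution provides a test point of value $\ell(0)-2\gamma+o(1)$. By Lemma \ref{lem:coarse}(b), the minimizer has type $\{+,-\}$.

Compare its nonzero neurons with the primed ones. Own gates differ only on $I$, where $\alpha'=0$. Thus $R_j\le0$ and $R'_j\le CN^{-1}\sum_{i\in I}\alpha_i$. Concentrating $\pi$ on the largest $d_j$ in each sign, \eqref{eq:cmp} and \eqref{eq:mono} give
\[
c\max_jd_j^2+\lambda\|(\alpha-\alpha')\one_{I^c}\|^2\le\frac1N\sum_{i\in I}\big(C+C\alpha_i-\lambda\alpha_i^2/2\big).
\]
So $\alpha$ is bounded on $I$, and both $\max_jd_j$ and $\|\alpha-\alpha'\|$ are $O(N^{-1/2})$. By Lemmas \ref{lem:gram} and \ref{lem:mass},
\begin{equation}\label{eq:close}
\|q_j-q'_{e_j}\|_\infty=o(1),\qquad |a_{(e)}-a'_e|=O(N^{-1/2}).
\end{equation}
We will also use the identity
\begin{equation}\label{eq:soft}
\sigma(h_{ji})=\sigma(q_{ji}-\rho\alpha_i)\qquad\text{on foreign samples}.
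\end{equation}
It follows from $h_{ji}=q_{ji}-\rho\alpha_is_{ji}$ by treating $h_{ji}>0$ and $h_{ji}\le0$ separately.

\medskip\noindent\emph{Step 4: the gates outside $I$ are correct.}
Let $i\notin I$ have class $e$, and let $j$ be a nonzero neuron of sign $e$. If $s'_{ei}=0$, then $h_{ji}=h'_{ei}+o(1)<0$ by \eqref{eq:gap} and \eqref{eq:close}.

If $s'_{ei}=1$, then $h'_{ei}\ge c$ and
\[
h_{ji}=h'_{ei}+\rho(\alpha_i-\alpha'_i)+o(1).
\]
Suppose that $h_{ji}\le0$. Then $\alpha_i<\alpha_i'$, and every neuron of sign $e$ has preactivation at most $o(1)$ at $i$. By \eqref{eq:soft}, every neuron of sign $-e$ has activation at least $\sigma(h'_{-e,i})-o(1)$ there. Moreover $\sigma(h'_{-e,i})\le|q'_{-e,i}|=o(\sqrt N)$ by Lemma \ref{lem:gram}. The mass estimate in \eqref{eq:close} now gives
\[
M_i\le-a'_{-e}\sigma(h'_{-e,i})+o(1)<M'_i .
\]
Hence $\alpha_i\ge\alpha'_i$, a contradiction. So $h_{ji}>0$.

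\medskip\noindent\emph{Step 5: the gates on $I$ are correct.}
Write $t_j=\alpha_{i_j}$, and put $a_j=0$ if $W_j=0$. By \eqref{eq:special}, \eqref{eq:close} and \eqref{eq:soft},
\begin{align}
h_{j,i_l}&=-\eta+\rho t_j1_{\{j=l\}}+o(1)&&\text{if }W_j\ne0,\label{eq:diag}\\
M_{i_j}&=a_j(\rho t_j-\eta)-a_0\sigma(\chi-\rho t_j)+o(1)&&\text{for all }j\le K.\label{eq:Mij}
\end{align}
If $t_j\le A$, then $M_{i_j}\le a_0\rho A+o(1)<a_0H$, which forces $t_j>A$. So $t_j>A$ and $M_{i_j}<a_0H$ for all $j$. Since $\eta<\rho A/2$, the quantity \eqref{eq:diag} is positive for $j=l$ and negative otherwise.

\medskip\noindent\emph{Step 6: no neuron vanishes.}
Suppose that $W_l=0$ for some $l\le K$. Let $j$ be the positive neuron of largest mass, so that $a_j\ge a_0/(2K)$. The function
\[
\Lambda(t)=\lambda t+\ell'\big(-a_0\sigma(\chi-\rho t)\big)
\]
is increasing and Lipschitz. By \eqref{eq:Mij}, $\Lambda(t_l)=o(1)$, whereas
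\[
\Lambda(t_j)=\ell'\big(M_{i_j}-a_j(\rho t_j-\eta)\big)-\ell'(M_{i_j})+o(1)\le-c .
\]
Here we used that $\ell''$ is bounded below on compact subsets of $(-\infty,a_0H]$. Hence $t_l-t_j\ge c$.

Optimality of $W_l=0$ means that
\[
\varphi(w):=\ip\alpha{\one_+s_lZw-\one_-\sigma(Zw)}\le|w|\qquad\text{for all }w .
\]
Take $w=w_j+Z^*G^{-1}\Delta$ with $\Delta=\rho(t_l\delta_{i_l}-t_j\delta_{i_j})$, so that $Zw=h_j+\Delta$. From $\ip\alpha{\psi_j}=1$ and \eqref{eq:diag},
\[
\varphi(w)=1+N^{-1}\big[t_l(\rho t_l-\eta)-t_j(\rho t_j-\eta)+o(1)\big].
\]
Also
\[
|w|\le\frac{1+|w|^2}2=1+\ip{\beta_j}\Delta+\tfrac12\ip\Delta{G^{-1}\Delta}\le1+N^{-1}\Big[\frac\rho2(t_l^2-t_j^2)+o(1)\Big].
\]
Subtracting gives
\[
N(\varphi(w)-|w|)\ge(t_l-t_j)\Big(\frac\rho2(t_l+t_j)-\eta\Big)-o(1)>0,
\]
a contradiction.

\medskip\noindent\emph{Step 7: conclusion.}
All $K+1$ neurons are nonzero. Every own preactivation is nonzero and has the sign that its gate prescribes. To reach width $m$, split one $W_j$ into equal copies with the same gates. The result still minimizes the corresponding $\Psi_\emptyset$, because merging copies never increases that objective.

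Near this point $\Phi_\emptyset=\Psi_\emptyset$, so it is a local minimizer of $\Phi_\emptyset$. Choose $\theta$ with $W_j=|u_j|\hat w_j$ and $\mu_V|\hat w_j|^2=\mu_Uu_j^2$. Since $F\ge\Phi_\emptyset$ nearby, with equality at $\theta$, this is a local minimizer of $F$. By Lemma \ref{lem:coarse}, both $F(\theta)$ and $\min F$ equal $\ell(0)-2\gamma+o(1)$.

By \eqref{eq:diag}, the $K\times K$ matrix $(w_j^x\cdot x_{i_l})$ equals $\operatorname{diag}(\rho t_j)+o(1)$ plus a matrix with constant rows. Its rank is therefore at least $K-1=k$, and so is that of $V$.
\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Theorem \ref{thm:square}]
Use the reference solutions of the squared hinge loss, which has the same $a_0$. If $\liminf D/\ln N>C_{\rm sq}$, then Lemma \ref{lem:loo} gives
\begin{equation}\label{eq:over}
a_0\,\sigma(q^*_{ei})\le1-c\qquad\text{on own samples}.
\end{equation}
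If $M_i^*\ge1$, then $\alpha^*_i=0$ and $h^*_{ei}=q^*_{ei}$ for each $e$, so \eqref{eq:over} would give $M^*_i<1$. Hence $M^*<1$ everywhere, and the reference solution is also a configuration for the square loss.

\emph{Above the threshold.} Only Lemma \ref{lem:fine} needs a change. Let $E=\{i:\alpha_i<0\}$. On $E$, each neuron of sign $y_i$ has $h_{ji}\le q_{ji}$, so
\[
1<M_i\le\sum_{e_j=y_i}a_j\sigma(q_{ji})+r_{0i} .
\]
By \eqref{eq:dq} and \eqref{eq:over}, $\sum_ja_j|\tilde u_j|+|r_0|\ge c/2$ on $E$. Thus $|E|/N\le o(1)X^2+C\varepsilon^2$. Outside $E$ all sign arguments are unchanged. Replacing $T_j$ by $T_j\cup E$ preserves \eqref{eq:tau} and the bounds on $R_j$ and $R_j'$. The proofs of Theorems \ref{thm:crit} and \ref{thm:near} then apply as written.

\emph{Below the threshold.} Choose $C'\in(C_{\rm sq},C_*)$ with $Q-\nu\sqrt{2/C'}>-\rho A/2$. Run the proof of Theorem \ref{thm:below} for the squared hinge loss, taking the reference solution $(\{+,-\},I)$ as the primed configuration. Step 1 is unchanged.

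By \eqref{eq:special}, $M'$ is bounded on $I$. The comparison in Lemma \ref{lem:loo} therefore gives $\|q'_e-q^*_e\|_\infty=o(1)$, and so $q'_{ei}\ge-\rho A/2$ on own samples. If an own sample $i\notin I$ has $h'_{ei}\le H/2$, then $M'_i<a_0H$. Hence $\alpha'_i>A$ and $h'_{ei}=q'_{ei}+\rho\alpha'_i\ge\rho A/2$. This proves \eqref{eq:gap}, with positive sign, and Steps 3--7 apply.

By \eqref{eq:close} and \eqref{eq:over}, the resulting local minimizer has $M<1$ everywhere, for the same reason as $M^*$. The two losses thus give the same objective near it.

Finally, if $\rho=1$ then $a_0^{-1}>H>2Q$, so $C_{\rm sq}<C_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sgd}]
The map $\partial F$ is a convex-valued conservative field, definable in an o-minimal structure. Hence $F$ takes finitely many values on critical points, and $\frac d{dt}F=-|\dot\theta|^2$ almost everywhere along any gradient flow \citep{bolte}. Integrating Theorem \ref{thm:near} proves part 1.

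For part 2, let $\xi$ be a batch gradient, $\bar\ell$ the batch loss, and $\mu$ the smallest decay coefficient. Homogeneity, convexity and $\ell'^2\le2\ell$ give
\[
\theta\cdot\xi\ge\mu|\theta|^2+2\bar\ell-2\ell(0),\qquad|\xi|^2\le K_0(1+\bar\ell)|\theta|^2,
\]
where $K_0$ depends on the data and the decay coefficients. Let $R^2=\max(|\theta_0|^2,4\ell(0)/\mu)$. If $\eta_t\le\min(\mu/K_0,\,4/(K_0R^2),\,1/\mu)$, then by induction
\[
|\theta_{t+1}|^2\le(1-\eta_t\mu)|\theta_t|^2+4\eta_t\ell(0)\le R^2 .
\]
The conditional mean of $\xi$ lies in $\partial F(\theta_t)$. The noise is bounded, so its sum weighted by $\eta_t$ converges almost surely.

Theorem 3.2 of \citet{davis} states that every limit point is critical when the iterates are bounded, the weighted noise sum converges, the critical values have dense complement, and $F$ decreases along every flow started at a noncritical point. We have checked these hypotheses. Hence $\dist(V_t)\to0$. The limit set is connected because the increments tend to zero. By Theorem \ref{thm:crit} it represents at most four functions, and therefore exactly one.
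\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The first claim follows from Lemma \ref{lem:coarse}, \eqref{eq:bdd} and \eqref{eq:res}.

Take a test point $x=(e\zeta+g)/\sqrt D$ of class $e$, and put $X_\pm=g\cdot(w^0_\pm)^x/\sqrt D$. By Lemma \ref{lem:coarse} and \eqref{eq:ideal},
\[
ef_\theta(x)\ge a_0\big[\sigma(Q+X_e)-\sigma(Q'+X_{-e})\big]-o(1)-Y,
\]
where
\[
Y=D^{-1/2}\sum_ja_j\big|g\cdot(w_j-w^0_{e_j})^x\big|+o(1)(|X_+|+|X_-|).
\]
As a function of $g$, the variable $Y$ is $o(D^{-1/2})$-Lipschitz and has mean $o(1)$. By Gaussian concentration, $D^{-1}\ln\mathbb P(Y>\delta)\to-\infty$ for each fixed $\delta>0$.

The bracket is at least $\min(Q+X_e,\;Q-Q'+X_e-X_{-e})$. The variance of $X_e$ is $(\nu^2+o(1))/D$. Since $\beta^0_+-\beta^0_-=Hy$ and $|Z^*y|\to1$, the variance of $X_e-X_{-e}$ is $(H^2+o(1))/D$. Also $Q-Q'=(1-\rho)H$. Gaussian tail bounds, followed by $\delta\to0$, give
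\[
\mathbb P\big(ef_\theta(x)\le0\big)\le\exp\Big(-(1-o(1))\frac D2\min\big\{Q^2/\nu^2,\,(1-\rho)^2\big\}\Big).
\]
Because $(1-\rho)\kappa\le1$,
\[
(1-\rho)^2\nu^2\le\big((1-\rho)^2p^2+1\big)b_0^2\le Q^2 .
\]
So the minimum equals $(1-\rho)^2$. Finally $(1-\rho)^2D=(1+o(1))|\zeta|^4/D$, which completes the proof.
\end{proof}

\end{document}
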